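# No Effective Syntax for Globally Consistent Probability Model Construction from First-Order Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A context-sensitive probabilistic knowledge base generates one network for each finite context. It is globally consistent if all these networks are acyclic. We prove that no recursively enumerable class of globally consistent knowledge bases is expressively complete. Given any such class, we construct a globally consistent knowledge base whose answers no member reproduces, even with hidden predicates. The theorem assumes first-order context conditions, untimed predicates or a fixed time window, and combining rules that depend only on how many instances of each sentence fire. For noisy-OR and related gates, even approximation within 1/3 is impossible. We also show that each of three changes restores an effective syntax: bounded in-degree, existential context conditions, or a sufficiently long time window.

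## 1 Introduction

A probabilistic knowledge base is written once and used in situations that its author never sees. The author would like to know that it yields a Bayesian network in all of them. The main obstacle is recursion. For example, the rule

$$(P(\mathit{infected}(Y)\mid \mathit{infected}(X))=.3)\leftarrow \mathit{contact}(X,Y)$$

produces a cycle as soon as two patients are in mutual contact. We can repair it by requiring that $X$ was admitted before $Y$, and by checking in the context that admission is a strict order.

Ngo, Haddawy and Helwig [16] observed that it is hard to guarantee consistency across all contexts. They therefore required it only for the relevant part of a knowledge base, one session at a time. Later systems supplied sufficient conditions that can be checked in advance. It is natural to ask whether some such condition loses nothing. Is there a language in which every knowledge base is consistent, and into which every consistent knowledge base can be translated?

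The undecidability of global consistency does not answer this question. A translation may introduce hidden predicates, reorganize the recursion, and add guards against cycles. In the same way, it is undecidable whether a program runs in polynomial time, yet programs with built-in polynomial clocks express everything that such programs compute.

The objective of this paper is to prove that no such language exists for knowledge bases with first-order contexts, counting combining rules, and no time or a fixed time window. One consequence, if set theory is consistent, is that some consistent knowledge base has no equivalent of this kind whose consistency set theory can prove.

The result concerns guarantees made in advance. Checking a single generated network remains easy, and the knowledge bases we construct are artificial.

We begin with a domain that serves as the running example, and then give the language, its semantics and the main theorem. The proof uses a procedure that measures the depth of generated networks, which we show to be sound and complete. We then apply the procedure, identify three cases in which an effective syntax exists, and discuss related work.

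## 2 The Relay Domain

A relay is a directed graph whose nodes hold tokens. Each arc contains machinery that converts the tokens of its tail into those of its head. If the machinery always produces more tokens than it consumes, the graph has no cycle. We arrange that a token can be destroyed only by a solution to a tiling problem.

Let $T$ be a finite set of square tiles with colored sides. We call $T$ *solvable* if copies of its tiles fill some nonempty rectangle so that adjacent sides match and the boundary is white. The standard encoding of computations by tilings [5] computes, from a Turing machine $M$, a set $T(M)$ that is solvable exactly when $M$ halts. In that encoding, border tiles force the first row to be the initial configuration and the last row to be halting.

A *relay over $T$* is a finite relational structure with the following properties.

**(R1)** Its objects are nodes, arcs, tokens and cells. Each arc has one tail node and one head node. Each token is owned by one node, and each cell by one arc. A cell is *plain*, is a *source*, or carries one tile of $T$. Every arc owns a source.

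**(R2)** The relations *east* and *north* are partial injections between tile cells with the same owner, and neighboring sides match. If a cell has a horizontal and a vertical neighbor, the two moves can be made in either order, with the same result.

A *corner* is a tile cell with no west and no south neighbor. A *flaw* is a tile cell with a non-white side at which it has no neighbor. Plain cells and corners are *receivers*. Plain cells, sources and flaws are *senders*.

**(R3)** A binary relation *link* never joins two tokens. For each arc, the links touching its cells form a bijection from its senders and the tokens of its tail onto its receivers and the tokens of its head.

These properties are expressed by one first-order sentence, which we call $\mathit{OK}_T$.

**Proposition 1** *If $T$ is unsolvable, no relay over $T$ has a directed cycle of arcs.*

*Proof.* By (R3), the head of an arc has more tokens than its tail by exactly

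$$\#\text{sources}+\#\text{flaws}-\#\text{corners},$$

counted among the cells of the arc.

The eastward and northward walks from a corner terminate, by injectivity and finiteness. By (R2) they span a rectangle of cells. No cell of this rectangle has a tile neighbor outside it, since commuting the moves would extend one of the two walks or give the corner a west or south neighbor. Thus distinct corners lie in disjoint tiled rectangles. Each contains a flaw, because $T$ is unsolvable. The number of tokens therefore increases strictly along every arc. ∎

## 3 The Representation Language

We use the language of [16] without function symbols or names of objects. A *context* is a finite set of objects together with the input context atoms that hold of them. Input predicates not mentioned in a context are empty.

The context base of [16] is an acyclic normal logic program. In our setting such a program is nonrecursive, as one sees by substituting a single object for all variables. Nonrecursive programs define exactly the first-order formulas with equality, so we write these formulas directly.

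Each probabilistic predicate $p$ has a finite set of values. A *ground variable* is an expression $p(\bar a)$, where $\bar a$ is a tuple of objects. A *probabilistic atom* assigns a value to a variable. A *sentence* has the form

$$(P(A_0\mid A_1,\dots,A_n)=\alpha)\leftarrow\varphi ,$$

where the $A_i$ are probabilistic atoms and the *condition* $\varphi$ is a first-order formula about the context. An *instance* substitutes objects for the free logical variables. It is *active* if its condition holds. An active instance *fires* in a world if its antecedents $A_1,\dots,A_n$ are true there.

**Definition 1** *A* counting rule *for $p$ is any function that assigns a distribution to $p(\bar a)$, given the number of firing instances of each sentence with that consequent variable. A* noisy gate *is a counting rule of the following kind. Each firing instance is suppressed independently, with a probability determined by its sentence. The value is then drawn from a distribution determined by the set of sentences that have an unsuppressed instance.*

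Ordinary tables, noisy-OR, noisy-AND and noisy-MAX are noisy gates. Means, majorities and logistic functions of counts are counting rules. The framework of [16] admits any algorithm as a combining rule. Some restriction is needed for our question, because an unrestricted rule could be handed the whole context and compute the answer in one step.

A *knowledge base* is a finite set of sentences with a counting rule for each predicate. Its *skeleton* is what remains when the numbers $\alpha$ and the rules are erased. When time ranges over a fixed window, each timed predicate can be replaced by finitely many untimed ones. We therefore omit time until Section 6.

**Example 1** *The knowledge base $K_T$ has one Boolean predicate $\mathit{reach}(X,Y)$, combined by deterministic OR. Let $\mathit{step}(Z,Y)$ say that $\mathit{OK}_T$ holds and some arc leads from $Z$ to $Y$. The sentences are*

$$\begin{aligned}
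P(\mathit{reach}(X,Y,\mathrm{true}))=1&\leftarrow X=Y\\
P(\mathit{reach}(X,Y,\mathrm{true}))=0&\leftarrow X\ne Y\\
P(\mathit{reach}(X,Y,\mathrm{true})\mid \mathit{reach}(X,Z,\mathrm{true}))=1&\leftarrow \mathit{step}(Z,Y)\\
P(\mathit{reach}(X,Y,\mathrm{true})\mid \mathit{reach}(X,Z,\mathrm{false}))=0&\leftarrow \mathit{step}(Z,Y).
\end{aligned}$$

## 4 Declarative Semantics

### 4.1 The Relevant Network

We follow the relevance semantics of [16], with an empty set of evidence.

**Definition 2** *The* relevant *variables of $K$ in a context $A$ form the least set that contains the consequent variable of an active instance whenever it contains all its antecedent variables. Such an instance is also called relevant. The network $\mathrm{Net}(K,A)$ consists of the relevant variables, with edges from the antecedent variables of each relevant instance to its consequent variable.*

Only relevant instances can fire. If the network is acyclic, the combining rules make it a Bayesian network.

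A *derivation* is a finite tree of active instances in which each instance has, for every antecedent variable, one child with that consequent variable. A variable is relevant exactly when it has a derivation.

### 4.2 Global Consistency

**Definition 3** *$K$ is* consistent *if $\mathrm{Net}(K,A)$ is acyclic for every context $A$. It is* total *if, in addition, all ground variables are relevant in every context. A* safe language *is a recursively enumerable set of consistent skeletons. A knowledge base belongs to the language if its skeleton does.*

Any sound algorithmic test for consistency defines a safe language. The definition also covers frameworks that require the entire ground network to be acyclic. For these, add to each predicate an antecedent-free sentence that its rule ignores, which makes every variable relevant.

**Example 2** *If $T$ is unsolvable, then $K_T$ is total. Its first two sentences make every variable relevant, and Proposition 1 excludes cycles.*

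**Definition 4** *Suppose both networks on $A$ are acyclic. Then $K'$* represents *$K$ on $A$ if every relevant atom of $K$ is relevant for $K'$ and has the same probability. It* approximates *$K$ on $A$ if these probabilities differ by at most $1/3$.*

Here $K'$ may have additional predicates of any arity, and only single atoms are compared.

**Theorem 1** *From an enumerator for a safe language one can compute a total knowledge base $K$, whose only combining rule is deterministic OR, such that for every $K'$ in the language:*

1. *there are arbitrarily large contexts on which $K'$ does not represent $K$;*
2. *if the rules of $K'$ are noisy gates, there are arbitrarily large contexts on which $K'$ does not approximate $K$.*

## 5 The Depth Test

We present a procedure that takes a tile set $T$ and the skeleton of a knowledge base $K'$. It builds certain acyclic relays and looks for a long path in the networks that $K'$ generates on them. If there is no long path, $K'$ cannot represent $K_T$. If there is one and $T$ is solvable, we can bend the path into a cycle without changing any context condition along it.

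### 5.1 Standard Contexts

Let $k\ge1$ bound the number of free logical variables and of antecedents in each sentence of $K'$. Let $q$ bound the quantifier rank of its conditions. Put $\rho=4^{q+1}$ and $R=4\rho$.

A *chain* is a sequence of $R$ plain cells, each linked to the next. Arcs will be filled with three kinds of *modules*.

- A *wire* is a chain. Its first cell is an input port and its last is an output port.
- A *source module* is a source linked to a chain, which ends in an output port.
- A *rectangle module* is a rectangle of tile cells with matching colors. A chain leads from an input port to its corner, and a separate chain leads from each flaw to an output port.

A module is *small* unless it contains a rectangle with a side longer than $R$. There are finitely many small modules. If $T$ is solvable, there is a module with one input port and no output port, which we call a *sink*.

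Nodes and arcs are called *sites*. The *site graph* joins each arc to its two ends. The *fine graph* joins tokens and cells related by *east*, *north* or *link*. Both graphs are undirected, and their paths and cycles are simple. Isomorphisms of neighborhoods in these graphs must respect the underlying relations.

**Definition 5** *A* fragment *is a finite structure of nodes, arcs, tokens and whole modules, with their ends and owners, such that:*

1. *the nodes are divided into classes $V_0,\dots,V_{2R}$, and each arc leads from some $V_i$ to $V_{i+1}$ or stays within $V_R$;*
2. *the site graph has no cycle of length at most $R$;*
3. *each input port is linked from one token of its arc's tail, and each output port to one token of its arc's head;*
4. *no token is linked twice to the same arc.*

*It is* saturated *if each token is linked to every arc incident with its owner. A subfragment is* convex *if it contains every path of length at most $R$ between two of its sites. It is* closed *if it is convex and saturated.*

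Subfragments are induced substructures. The classes are invisible to a knowledge base, but isomorphisms of fragments must preserve them. Note that convexity is transitive.

The next definition uses an even number $\Delta$, fixed in Section 5.2, and $t=(k+q)(2\Delta+7)^\rho+1$.

**Definition 6** *A* standard context *is a saturated fragment with at least $t$ nodes in each class and at least $t$ copies of each small module in each arc. Every node outside $V_0$ has in-degree $\Delta$, and every node outside $V_{2R}$ has out-degree $\Delta$.*

Every standard context is a relay. Its middle class $V_R$ may contain long directed cycles.

**Lemma 1** *Let $X$ and $Y$ be closed subfragments of standard contexts $A$ and $B$, and let $f:X\to Y$ be an isomorphism. For every tuple $\bar a$ of at most $k$ objects of $X$, and every formula $\varphi$ of rank at most $q$, we have $A\models\varphi(\bar a)$ if and only if $B\models\varphi(f\bar a)$.*

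*Proof.* We first describe balls of radius at most $\rho$.

In the site graph, such a ball is a tree and cannot meet both $V_R$ and $V_0\cup V_{2R}$. Its shape is therefore determined by the class of its central node, or of the tail of its central arc. Every shape occurs at least $t$ times in both contexts.

In the fine graph, such a ball contains at most one token. The owners of its members thus lie within distance 2 of the owner of its center. Seen from a token, each incident arc offers just a chain of plain cells. Hence, given the site neighborhood of the owner, the ball of a token is determined, and the ball of a cell is determined by its module and its position there.

Every ball of a cell in a large module also arises in a small one. To see this, cut the rectangle down to the cells within $\rho+1$ steps, in each coordinate, of the given cell or of the cell to which its chain is attached. Consequently each kind of fine ball that can occur at a site occurs there at least $t$ times.

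We now play the $q$-round Ehrenfeucht–Fraïssé game [14]. The *site of* an object is the object itself or its owner. Put $\rho_j=4^{j+1}$. With $j$ rounds left, Duplicator maintains two isomorphisms that match the chosen objects:

- $g$, between the $\rho_j$-neighborhoods of their sites;
- $f$, between the fine $\rho_j$-neighborhoods of the chosen tokens and cells.

They must satisfy $\mathit{owner}(f(x))=g(\mathit{owner}(x))$.

At the start, convexity and the absence of short cycles show that the $\rho$-neighborhood of the sites of $X$ consists of those sites with disjoint trees attached. Each tree is determined by the class of its root and the root's degrees in $X$. This gives $g$. By saturation, the fine neighborhood of $X$ adds only disjoint, nonadjacent pieces of chains, one for each token of $X$ and each incident arc outside $X$. So $f$ extends compatibly with $g$.

Suppose Spoiler chooses an object $a$ with site $u$, and write $r=\rho_{j-1}$. If $u$ is within distance $2r+1$ of an earlier site, restrict $g$, using $3r+1\le\rho_j$. Otherwise match $u$ with a site that has an isomorphic $r$-ball and is farther than $2r+1$ from the earlier sites. Fewer than $t$ sites are excluded, so one exists.

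If $a$ is a token or cell within fine distance $2r+1$ of an earlier choice, then the first case applied, and Duplicator answers $f(a)$. For any other token or cell, she chooses an object owned by $g(u)$ with the corresponding fine $r$-ball, farther than $2r+1$ from the earlier choices. Again there are at least $t$ candidates and fewer than $t$ exclusions.

Moves in the other context are symmetric. At the end, $f$ and $g$ give a partial isomorphism on the chosen objects. ∎

### 5.2 The Test Contexts

We use the residual finiteness of free groups in the following form. For all $a$ and $b$, there are arbitrarily large finite groups with elements $s_1,\dots,s_a$ such that no nonempty reduced word of length at most $b$ in them equals the identity. Such a group can be found by search. Choose one, $\Lambda$, with $a=\Delta$, $b=(k+1)(R+3)$ and $|\Lambda|\ge t$.

For $N\ge2R$, first build a *template*: a path with nodes $0,\dots,N$ and $N$ arcs. Give node 0 exactly $(N+1)tJ$ tokens, where $J$ is the number of small modules. Fill each arc in turn with $t$ copies of every small module, and with enough further wires to use all tokens of its tail. Give its head one token per output port. The number of tokens falls by at most $tJ$ per step, so the construction can always continue.

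Now take nodes $(i,\lambda)$ for $0\le i\le N$ and $\lambda\in\Lambda$, with arcs from $(i,\lambda)$ to each $(i+1,\lambda s_j)$. Copy the tokens, modules and links from the corresponding place in the template. The first $R$ and last $R$ layers form the outer classes, and the remaining layers form $V_R$.

The test context $A_N$ consists of two disjoint copies of this structure. It is standard and acyclic, and its size is polynomial in $N$.

An intersection of closed subfragments of $A_N$ is closed. Every set of objects therefore has a least closed superset, its *closure*.

**Lemma 2** *The closure of at most $k$ objects of $A_N$ has at most $c$ objects, where $c$ is computable from $k$ and $R$ and does not depend on $\Delta$, $t$ or $N$.*

*Proof.* Start with the sites of the objects and the ends of any arcs among them. These are at most $3k$ sites in at most $k$ components. Repeatedly add a missing path of length at most $R$ whose interior lies outside the current set. The path must join different components, since otherwise it creates a cycle of length at most $(k+1)(R+3)$. The process ends with at most $s=k(R+3)$ sites.

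Saturation adds no sites. Every token or cell of the closure is joined to one of the given objects by a fine path over a single component of these sites. In the template, this path stays within $s$ consecutive layers. There each token is fed by at most one module and feeds at most one. Each module has at most one input port and at most $R^2$ output ports. A connected part of the template within $s$ layers is thus a tree of modules of bounded depth and branching. Each of its objects has at most $s$ copies in the closure. ∎

We can now fix the remaining constants, without circularity. The *type* of a ground variable $p(\bar a)$ consists of $p$ and the isomorphism type of the closure of $\bar a$, with $\bar a$ marked. Lemma 2 gives a computable bound $h$ on the number of types. Put

$$m=(R+2)\,c!,\qquad \Delta=2mc\,(k+1)^{h+1}.$$

**The depth test.** For $N=2R,2R+1,\dots$, construct $\mathrm{Net}(K',A_N)$. Accept if it contains a directed path with $h$ edges.

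### 5.3 The Correctness of the Depth Test

Two lemmas let us bend a derivation into a cycle. The first arranges copies of a fragment in a ring.

**Lemma 3** *Let $X$ and $X'$ be closed subfragments of a fragment $F$, with at most $c$ objects each, and let $\sigma:X\to X'$ be an isomorphism. Take copies $F^a$ for $a\in\mathbb Z_m$. For each $x\in X$, identify $\sigma(x)$ in $F^a$ with $x$ in $F^{a+1}$. The result is a fragment $W$ in which every $F^a$ is a convex subfragment.*

*Proof.* First let two fragments $C$ and $D$ intersect in a subfragment $Y$ that is closed in both. A path of length at most $R$ that leaves $C$ and returns would contain a path in $D$ that leaves $Y$ and returns. This is impossible, and the same holds with $C$ and $D$ exchanged. The same argument excludes new cycles of length at most $R$. If a token is linked to an arc in both $C$ and $D$, then token and arc lie in $Y$, and saturation makes the two links equal. So $C\cup D$ is a fragment in which $C$ and $D$ are convex subfragments.

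Call the identifications between two consecutive copies a *seam*. By induction, omitting any one seam gives a fragment, a row of copies, in which every $F^a$ is a convex subfragment.

Identifications follow the orbits of the partial injection $\sigma$. The length of a cyclic orbit divides $m$. An object of $W$ that comes from such an orbit thus has one representative in each copy, and these remain identified when a seam is omitted. Any other object uses at most $c$ seams.

Since $m>(R+1)c$, for any $R+1$ objects of $W$ we can omit a seam so that each has a unique preimage in the row. All relations among them lift to the row. A collapse within a copy, an extra relation within a copy, a duplicated end, owner, neighbor or link, a short cycle, and a failure of convexity each involve at most $R+1$ objects. None occurs in a row, so none occurs in $W$. ∎

The second lemma is the only place where a solution of $T$ is needed.

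**Lemma 4** *If $T$ is solvable, every fragment $W$ with at most $\Delta/2$ objects is a convex subfragment of a standard context.*

*Proof.* Add nodes until $V_R$ has $2z$ nodes and every other class has $z$, for some $z\ge t$. Require each node of $V_R$ to have half its incoming and half its outgoing arcs within $V_R$. Each permitted ordered pair of classes then needs $z\Delta$ arcs, counted from either side. No required degree is exceeded yet. Pair the missing ends by *new arcs*, allowing loops and parallel arcs for now.

Choose a finite group with an element $s_e$ for each new arc $e$, satisfying no reduced relation of length at most $R$. Replace each node $v$ by copies $(v,\lambda)$, one per group element. Old arcs preserve $\lambda$. A new arc $e$ from $v$ to $w$ gives arcs from $(v,\lambda)$ to $(w,\lambda s_e)$. Degrees are unchanged.

Along a path or cycle, the word spelled by the new arcs is reduced, since a cancellation would use one arc twice. A path or cycle of length at most $R$ that returns to the same $\lambda$ therefore uses only old arcs. Hence there are no short cycles, and the sites of $W$ at $\lambda=1$ form a convex set. Place the tokens and modules of $W$ there.

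Give every arc $t$ more copies of each small module. Choose $n$ larger than the number of tokens at any node and the number of ports in any arc. Fill every node to $n$ tokens. In every arc, add sinks until there are $n$ input ports, and source modules until there are $n$ output ports. Finally, at both ends of each arc, match the unused ports with the tokens not yet linked to that arc. ∎

**Theorem 2** *If $K'$ is consistent and the depth test accepts, then $T$ is unsolvable.*

*Proof.* Some $\mathrm{Net}(K',A_N)$ has a variable whose longest incoming path has exactly $h$ edges. Build a derivation along this path, using arbitrary derivations for the other antecedents. Every branch is a path of the network ending at that variable. The derivation thus has height $h$ and at most $(k+1)^{h+1}$ instances.

For each instance, take the closure of the objects it mentions, and let $F$ be the union of these closures. Then $|F|\le c(k+1)^{h+1}$.

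The path contains two variables of the same type, say $\beta$ and, later, $\beta'$. Let $\sigma$ be an isomorphism between the closures of their arguments that takes $\beta$ to $\beta'$. Lemma 3 gives a ring $W$ with at most $m|F|\le\Delta/2$ objects.

Suppose $T$ is solvable. By Lemma 4, $W$ is a convex subfragment of a standard context $B$. In each $F^a$, the copy of an instance's closure is still saturated, and it is convex in $B$ by transitivity. By Lemma 1, the copy of the instance is active in $B$.

Every copy of the derivation is therefore a derivation in $B$, and all its instances are relevant. Each contains a path from its copy of $\beta$ to its copy of $\beta'$. The copy of $\beta'$ in $F^a$ equals the copy of $\beta$ in $F^{a+1}$. So $\mathrm{Net}(K',B)$ has a cycle, a contradiction. ∎

### 5.4 The Completeness of the Depth Test

We use two known facts.

- *Gaifman locality* [14]. For each first-order formula there is a radius $r$ such that, within any structure, tuples with isomorphic $r$-neighborhoods agree on the formula. Here two objects are adjacent if they occur in a common true atom.
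- *The parity bound* [2, 10]. For large $N$, no circuit of fixed depth and polynomial size, with NOT gates and unbounded AND and OR gates, agrees with the parity of $N$ bits on two thirds of its inputs.

**Theorem 3** *Let $K'$ be consistent. If $K'$ represents $K_T$ on infinitely many $A_N$, the depth test accepts. If the rules of $K'$ are noisy gates, approximation on infinitely many $A_N$ suffices.*

*Proof.* Suppose the test never accepts. Then every $\mathrm{Net}(K',A_N)$ can be evaluated in $h$ rounds, as follows. Initially all variables are unset. In each round, a variable is given a value if it has an active instance whose antecedent variables were all set in the previous round. The value is recomputed from the instances that fired in that round. Irrelevant variables are never set. By induction, a variable whose longest incoming path has $d$ edges is correct from round $d+1$ on.

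The *level* of an object is the layer of its site, where an arc belongs to the layer of its tail. Adjacent objects differ in level by at most one. Let $\tau_\ell$ exchange the two halves of $A_N$ on objects of level greater than $\ell$, and fix the others. Fix nodes $u$ of level 0 and $v$ of level $N$ with $v$ reachable from $u$.

*Representation.* Order the values of each predicate, and always choose the first value of positive probability. The resulting world has positive probability, so it satisfies every atom of probability one.

Call a tuple *$w$-clear of $\ell$* if none of its entries has a level within $w$ of $\ell$. By Gaifman locality there is $w_0$, independent of $N$, such that $\tau_\ell$ preserves all conditions of $K'$ on tuples that are $w_0$-clear of $\ell$. Indeed, the low and high entries have disjoint, nonadjacent neighborhoods, and $\tau_\ell$ agrees with an automorphism on each.

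Put $w_{d+1}=k(2w_d+1)$. We claim that after round $d$, the variables $p(\bar a)$ and $p(\tau_\ell\bar a)$ have the same state whenever $\bar a$ is $w_d$-clear of $\ell$. This holds for $d=0$.

Let $\bar a$ be $w_{d+1}$-clear of $\ell$. Any instance is $w_d$-clear of at least one of the $k+1$ levels $\ell+j(2w_d+1)$, $0\le j\le k$. Apply to it the exchange at the first such level. Since levels are preserved, this defines an involution on instances. On $\bar a$ the exchange agrees with $\tau_\ell$, so it matches the instances for $p(\bar a)$ with those for $p(\tau_\ell\bar a)$. It preserves activity and, by induction, the states of the antecedent variables. All counts agree, which proves the claim.

Take $\ell=\lfloor N/2\rfloor$. For large $N$, the variables $\mathit{reach}(u,v)$ and $\mathit{reach}(u,\tau_\ell v)$ receive the same state. But $K_T$ makes the first certainly true and the second certainly false. So $K'$ does not represent $K_T$ on $A_N$.

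*Approximation.* For $z\in\{0,1\}^N$, let $A_N^z$ be the image of $A_N$ under the product of those $\tau_i$, $0\le i<N$, with $z_i=1$. Each input atom of $A_N^z$ depends on at most one bit of $z$. In this context, $v$ is reachable from $u$ exactly when $z$ has even parity.

Draw in advance whether each possible instance is suppressed. Also draw a value for each variable and each possible set of surviving sentences. With these choices fixed, the conditions and the $h$ rounds are computed from $z$ by a circuit of fixed depth and polynomial size.

If $K'$ approximates $K_T$ on $A_N$, it does so on each isomorphic context $A_N^z$. The random circuit then decides even parity with probability at least $2/3$ for every $z$. Some fixed choice does so on two thirds of all $z$, which is impossible for large $N$. ∎

## 6 Application

### 6.1 The Limits of Safe Languages

*Proof of Theorem 1.* By Kleene's recursion theorem, we can compute a machine $M$ that behaves as follows. It constructs $T=T(M)$ and enumerates the safe language. It runs the depth tests for $T$ and all the enumerated skeletons in interleaved fashion, and halts if one accepts.

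If $M$ halted, then $T$ would be solvable, contrary to Theorem 2. So $M$ does not halt. Hence $T$ is unsolvable, $K_T$ is total, and no test accepts. Theorem 3 gives both assertions for $K=K_T$. ∎

**Corollary 1** *If ZFC is consistent, there is a total knowledge base $K$ such that ZFC does not prove the consistency of any knowledge base, in the sense of Section 3, that represents $K$ on all contexts.*

*Proof.* The provably consistent skeletons are recursively enumerable. They are truly consistent, because a cycle in a finite context could be verified in ZFC. Apply Theorem 1. ∎

### 6.2 Three Complete Languages

The knowledge base $K_T$ has unbounded in-degree and uses universal quantifiers, and Theorem 1 gives its competitors only a fixed amount of time. Each of these features is needed.

**Proposition 2** *There is a safe language with the following property. For every total $K$ with a uniform bound $d$ on the number of active instances per consequent variable, the language contains a knowledge base with the same joint distributions.*

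*Proof.* We define an operation on arbitrary skeletons and numbers $d$. For each list of at most $d$ sentences for a predicate, form a condition saying that the list enumerates exactly the active instances for the consequent variable, without repetition. This condition is first-order. Use all the antecedent variables of the list as antecedents, with one sentence for each choice of their values.

All active instances for a variable now have the same set of antecedent variables. A variable therefore becomes relevant only after all its parents do, so the new skeleton is consistent. The range of the operation is a safe language. If $K$ is total and obeys the bound $d$, its network is unchanged, and its combining rules can be copied into tables. ∎

**Proposition 3** *Consistency is decidable for skeletons whose conditions are existential formulas.*

*Proof.* Let $h$ bound the number of pairs consisting of a predicate and an atomic type of its arguments. We claim that the skeleton is inconsistent exactly when some context admits a derivation of height $h$.

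A relevant cycle gives derivations of arbitrarily large height, and a suitable subtree has height $h$. Conversely, a derivation of height $h$ repeats a pair along a branch. Glue copies of the context in a ring along the two argument tuples, as in Lemma 3, with $m$ sufficiently large and divisible. Each copy is an induced substructure, so existential conditions remain true. We obtain a cycle as in Theorem 2.

A derivation of height $h$, with witnesses for its conditions, involves a computably bounded number of objects. Its existence is therefore decidable. ∎

**Proposition 4** *For every total $K$ there is a temporal knowledge base in which each antecedent precedes its consequent by one time step, with the following property. On a window $[0,\tau]$, where $\tau$ is at least the number of ground variables of $K$, its last slice has the joint distribution of $K$.*

*Proof.* Give every variable a time argument. In the context base, declare no variable *done* at time 0. Declare a variable done at time $i>0$ if all antecedent variables of its active instances are done at time $i-1$. This program is acyclic.

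A variable takes a fixed value until it is done. At the first time it is done, it is sampled by the sentences and rule of $K$, with antecedents read from the previous slice. Afterwards it copies its previous value. This performs ancestral sampling, and every variable is done by time $\tau$. ∎

## 7 Related Work

The relevance semantics is due to Ngo, Haddawy and Helwig [16]. Bayesian logic programs [13] use a similar one. Jaeger [12] and De Bona and Cozman [4] study whether a given relational model is well defined on all its inputs, and Rückschloß and Weitkämper [17] assume acyclicity for every external database. These works concern a model as written, whereas Theorem 1 concerns all its reformulations.

Sufficient conditions for acyclicity appear in probabilistic relational models [7], BLOG [15], and acyclic ProbLog programs [9]. Some of these rest on a promise about the context, and BLOG also has features outside our language. Theorem 1 applies to conditions that guarantee consistency on all contexts within the language of Section 3. Taskar, Abbeel and Koller [19] give the difficulty of maintaining acyclicity as a reason to use undirected relational models. Our theorem shows one sense in which that difficulty cannot be designed away.

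The closest results in form come from database theory. Stolboushkin and Taitslin [18] show that finite queries over a certain decidable domain have no effective syntax. We borrow their general plan of turning an effective syntax into an impossible enumeration. Their argument can decide the equivalence of queries, and the depth test takes the place of that step here. In the other direction, Flum, Kubierschky and Ludäscher [6] show that every well-founded Datalog program has a total equivalent. Thus an undecidable well-formedness condition on logic programs can have an effective syntax.

Several of our tools are classical. Lemma 1 applies Hanf's locality argument [14] at two scales. Lemma 3 uses amalgamation over closed sets in the style of Hrushovski [11], and Lemma 4 uses voltage graphs [8]. Afrati, Cosmadakis and Yannakakis [1] pump derivations to prove lower bounds for Datalog. The exchange of halves in Theorem 3 resembles the twist of Cai, Fürer and Immerman [3].

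We do not know whether the approximation bound in Theorem 1 extends from noisy gates to all counting rules. Extending our proof in that direction would require lower bounds for constant-depth threshold circuits.

## References

[1] F. Afrati, S. Cosmadakis and M. Yannakakis. On Datalog vs. polynomial time. *Journal of Computer and System Sciences* 51, 1995.

[2] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1983.

[3] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[4] G. De Bona and F. G. Cozman. On the coherence of probabilistic relational formalisms. *Entropy* 20, 2018.

[5] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.

[6] J. Flum, M. Kubierschky and B. Ludäscher. Total and partial well-founded Datalog coincide. *ICDT*, 1997.

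[7] N. Friedman, L. Getoor, D. Koller and A. Pfeffer. Learning probabilistic relational models. *IJCAI*, 1999.

[8] J. Gross and T. Tucker. *Topological Graph Theory*. Wiley, 1987.

[9] M. Guarnieri, S. Marinovic and D. Basin. Securing databases from probabilistic inference. *CSF*, 2017. arXiv:1706.02473.

[10] J. Håstad. *Computational Limitations of Small-Depth Circuits*. MIT Press, 1987.

[11] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic* 62, 1993.

[12] M. Jaeger. Relational Bayesian networks: a survey. *Electronic Transactions on Artificial Intelligence* 6, 2002.

[13] K. Kersting and L. De Raedt. Bayesian logic programs. arXiv:cs/0111058, 2001.

[14] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[15] B. Milch, B. Marthi, S. Russell, D. Sontag, D. Ong and A. Kolobov. BLOG: probabilistic models with unknown objects. *IJCAI*, 2005.

[16] L. Ngo, P. Haddawy and J. Helwig. A theoretical framework for context-sensitive temporal probability model construction with application to plan projection. *UAI*, 1995. arXiv:1302.4974.

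[17] K. Rückschloß and F. Weitkämper. On the independencies hidden in the structure of a probabilistic logic program. arXiv:2308.15865, 2023.

[18] A. Stolboushkin and M. Taitslin. Finite queries do not have effective syntax. *Information and Computation* 153, 1999.

[19] B. Taskar, P. Abbeel and D. Koller. Discriminative probabilistic models for relational data. *UAI*, 2002.
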